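# A flattening law for convex crowns in planar structural optimization for additive manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overhangs in additive manufacturing can be discouraged by penalizing the self-weight compliances of all intermediate structures. We study what this penalty does to the crown, that is, the highest point, of a hole. The setting is planar isotropic linear elasticity with sharp interfaces, true void, continuous growth, a perimeter penalty and a price on the volume. The hole is assumed to be convex near its crown, and the rest of the boundary to cross the height of the crown transversally.

For every positive penalty parameter, an optimal crown is a single point with horizontal tangent, so it violates every overhang angle condition. If the ceiling is asymptotically homogeneous of degree $p<3$ at the crown, then
$$4\pi\Big(\frac{p+1}{2p-1}\Big)^2\cot\frac\pi p=\Lambda,$$
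where $\Lambda$ is proportional to the penalty parameter and to the square of the horizontal mismatch of the two overhangs when they meet. For weak penalization and crowns close to a nondegenerate one, this power law is proved without assuming homogeneity. Unless the mismatch vanishes, such a crown is flatter than every circle and is not of class $C^3$. This is shown to occur for all minimizers of an explicit arch problem.

## 1 Introduction

A structure that is printed layer by layer must carry itself at every stage. One way to account for this in shape optimization is to penalize boundaries whose slope is below a given angle. Such geometric penalties can produce oscillating boundaries, known as the dripping effect [3, 10]. Allaire, Dapogny, Faure and Michailidis [4] proposed a mechanical alternative, namely the integral $W$ over the height of the self-weight compliances of the intermediate structures. It has been used with level sets [3], densities [12] and phase fields [6, 9]. Blank and Urmann [6] show that the phase field version is well defined for continuous growth on rectangular domains, discuss the weight in $W$, and compare computed designs with the 45° rule.

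These works leave open which overhangs an optimal shape actually has. The shape derivative in [4] is derived for perturbations vanishing near the points with horizontal tangent, which is where the question is decided. Without $W$, Chambolle and Larsen [8] prove $C^\infty$ regularity of the free boundary for planar compliance minimization with a perimeter penalty. We know of no corresponding result with $W$.

In this article we answer the question at the crown of a locally convex hole in the plane, under the assumptions (A1)–(A3) of Section 2. Write the ceiling of the hole as $y=-g(x)$, with the crown at the origin. We say that the crown has *order* $p$ if $g(rx)/g(r)\to|x|^p$ as $r\downarrow0$ for all $x\in\mathbb R$. When the hole closes, the tips of its two overhangs have been displaced by gravity. Let $D$ be the difference of their horizontal displacements, and set
$$\Lambda=\frac{\beta_1\,\omega(0)\,Y D^2}{\beta_2},\qquad \Phi(p)=4\pi\Big(\frac{p+1}{2p-1}\Big)^2\cot\frac\pi p .$$
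Here $\beta_1$ and $\beta_2$ are the factors of $W$ and of the perimeter, $\omega(0)$ is the weight at the height of the crown, and $Y$ is the planar Young modulus. The function $\Phi$ increases on $[2,3]$ from $0$ to $64\pi/(25\sqrt3)$. We prove the following.

- For every $\beta_1>0$, an optimal crown is neither a horizontal segment nor a corner (Theorem 1).
- For every $\beta_1>0$, if an optimal crown has an order $p<3$, then $\Phi(p)=\Lambda$. In particular, positive curvature at the crown forces $D=0$. The order exists if $g\ge c|x|^q$ for some $q<3$ and $\Lambda$ is below a constant depending only on $q$ (Theorem 7).
- Both of these conditions hold if $\beta_1$ is small, the data are uniformly bounded, and $g$ is uniformly close to a fixed profile $g_\infty\ge cx^2$ (Theorem 8).
- For a convex arch on tall piers and small $\beta_1>0$, every minimizer has a crown of order $2+(c+o(1))\beta_1$ with $c>0$. For $\beta_1=0$ the minimizer is a circular arc (Corollary 1).

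Thus a penalty designed against overhangs can make the top of a hole flatter. The reason is that each intermediate problem is posed on the undeformed shape, so the first bridging layers must cancel the mismatch $D$. A bridge of thickness $t$ and length $\ell(t)$ then carries a stress of size $YD/\ell(t)$. The shape gradient contains $\int\ell(t)^{-2}dt$, which diverges for a parabolic crown.

Several tools are borrowed. Beam approximations of the ligament between a hole and a free edge go back to Koiter [13]; see also [7]. Cutting by chords is used for regularity in [8, 15], and optimality conditions under a convexity constraint are studied in [14]. Our Saint-Venant estimate follows the energy method of Toupin [16].

We do not treat three dimensions, nonconvex crowns, an exact mass constraint, or a fixed interface width or number of layers. For large $\Lambda$ we do not prove that an order exists.

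Section 2 states the problem. Section 3 contains the regularity of the ceiling, the stresses near the crown and the optimality condition. The law for the order is proved in Section 4. Section 5 treats weak penalization and the example. Two estimates for thin elastic regions are proved in the Appendix.

## 2 The optimization problem

A structure is a bounded Lipschitz domain $S\subset\mathbb R\times(t_B,t_H)$ standing on the building plate $\{y=t_B\}$. Its intermediate structures are $S_t=S\cap\{y<t\}$. Gravity is $f=-e_2$. During construction the material has a constant isotropic tensor $\mathcal C^c$ with Lamé parameters $\mu^c>0$, $\lambda^c\geq0$. We put $Y=4\mu^c(\lambda^c+\mu^c)/(\lambda^c+2\mu^c)$. With the strain $\mathcal E(v)=\frac12(\nabla v+\nabla v^T)$, the self-weight is
$$F^c_t(S)=\sup_v\int_{S_t}2f\cdot v-\mathcal C^c\mathcal E(v):\mathcal E(v),\tag{1}$$
where $v$ runs over the smooth fields vanishing on the plate. Call a component of $S_t$ *clamped* if it meets the plate along a segment. If $S_t$ is Lipschitz with clamped components, the supremum is attained in $H^1$ by the elastic displacement $u_t$, with stress $\sigma_t$.

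The cost functional is
$$J(S)=F(S)+\beta_1W(S)+\beta_2\operatorname{Per}(S)+\beta_3|S|,\qquad W(S)=\int_{t_B}^{t_H}\omega(t)F^c_t(S)\,dt,\tag{P}$$
with $\beta_1,\beta_2>0$ and $\beta_3\in\mathbb R$. The weight $\omega$ is positive, nonincreasing and locally Lipschitz. This includes the constant weight of [4] and the reciprocal height of [6]. The term $F$ is the mean compliance of the finished isotropic structure, clamped on $\Gamma_D$ and loaded by a traction, possibly zero, on $\Gamma_N$.

After a translation, we call the origin a *crown* of $S$ if the following hold.

**(A1)** There is a box $Q=(-a_0,a_0)\times(-b_0,b_0)$, at positive distance from $\Gamma_D$, $\Gamma_N$ and the plate, with $S\cap Q=Q\cap\{y>-g(x)\}$. The function $g$ is convex and Lipschitz, $0=g(0)\le g\le b_0/2$, and $g(\pm a_0/4)>0$.

**(A2)** Outside $Q$, the line $y=0$ meets $\partial S$ in finitely many points. Near each of them $\partial S$ is a $C^{1,1}$ graph over the $y$-axis. All components of $S_0$ are clamped.

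**(A3)** For almost every $t$, the set $S_t$ is Lipschitz with clamped components.

The crown is *optimal* if $J(S)<\infty$ and $J$ does not decrease when $g$ is replaced by a uniformly close convex function that equals $g$ outside $[-a_0/4,a_0/4]$. This covers minimizers among convex holes, and also unconstrained local minimizers whose hole is convex near its top.

Put $Q_r=Q\cap\{|x|\le r\}$. By (A2) there is $0<\delta<\frac12g(\pm a_0/4)$ such that Korn's inequality for clamped fields holds on $S_t\setminus Q_{a_0/2}$, uniformly for $|t|\le\delta$. We decrease $\delta$ when needed.

By the *data* we mean the material constants, $\beta_2$, $\beta_3$, upper bounds for $\beta_1$, $F+\beta_1W$ and $\operatorname{diam}S$, the local bounds for $\omega$, the constants in (A1) and (A2), and this Korn constant together with the initial $\delta$. Constants $c,C$ may depend on the data, on the constants in the stated hypotheses, and on lower bounds for $g$ at fixed nonzero points. Constants denoted by $C_0$ are absolute.

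We use three standard facts.

**(K)** Korn's inequality modulo rigid motions holds on John domains, with a constant depending only on the John constant [1]. In particular, it is uniform on truncated wedges whose angle is bounded below.

**(E)** Let $u$ solve the planar Lamé system with constant body force and a traction boundary condition. Its local $H^1$ norm and the loads control, on a smaller neighbourhood,

- its supremum, at a traction-free Lipschitz boundary;
- its $C^{1,\gamma}$ norm, at a $C^{1,\gamma}$ boundary with $C^{0,\gamma}$ traction, where $0<\gamma<1$;
- all its derivatives, at a straight traction-free boundary.

The first estimate follows by hole filling, and the others are Schauder estimates; see [2, 11].

**(V)** Let $V$ be a small Lipschitz field vanishing near the plate, and let the elastic energy control the $H^1$ norm on the support of $\nabla V$. A change of variables in (1) shows that the self-weight of $(\mathrm{id}+V)(S_t)$ is
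$$F^c_t+\int_{S_t}\big(2\nabla u_t^T\sigma_t+(2f\cdot u_t-\sigma_t:\mathcal E(u_t))I\big):\nabla V+O(\|\nabla V\|_\infty^2)(1+F^c_t).\tag{2}$$
The tensor in this integral is divergence free. Hence, if $\nabla u_t$ is bounded and piecewise continuous up to the boundary on the support of $V$, the integral equals $\int_{\partial S_t}(2f\cdot u_t-\sigma_t:\mathcal E(u_t))\,V\cdot\nu$. The same applies to $F$.

## 3 Analytical results for the optimization problem

Throughout, $\tau(x)=t+g(x)$ is the thickness of $S_t$ above the ceiling.

**Theorem 1.** *Let the origin be an optimal crown. Then $g(x)>0$ for $x\ne0$ and $g'(0)=0$. On $\{g<\delta\}$, the function $g$ is of class $C^{1,2/5}$ with norm bounded by the data, and $g''$ is locally bounded away from $0$. If $g\ge c|x|^q$ for some $q<3$, then $g''$ is bounded on $\{g<\delta\}$.*

*Proof.* Suppose that $g=0$ on an interval. Take a small smooth $\phi\le0$, $\phi\not\equiv0$, supported in it. In (1), use $v=t^{-2}(-y\phi'(x),\phi(x))$ on the strip $0<y<t$ above the interval, and $v=0$ elsewhere. This gives $F_t^c\ge c/t$, so $W=\infty$. Hence $g>0$ away from $0$.

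Let $I\subset\{g<\delta\}$ be a short interval over which the chord $l$ of $g$ has slope $\theta>0$. Replace $g$ by $\tilde g=\max(g,l)$. This adds a set $E$ to $S$ and does not increase $F$. Testing (1) for $S$ with the new displacement gives
$$\tilde F^c_t\le F^c_t+2\int_{E\cap\{y<t\}}|\tilde u_t| .$$
For $x\in I$ and $\xi>x$ we have $\tilde\tau(\xi)\ge\tilde\tau(x)+\theta(\xi-x)$. Lemma 9 in the Appendix therefore yields, on $E\cap\{y<t\}$,
$$|\tilde u_t|\le C\big(1+(\tilde F^c_t)^{1/2}\big)w,\qquad w\le C\theta^{-3/2}\big(1+|\log\tilde\tau(x)|\big)^{1/2}.$$
If $I$ is short enough in terms of $\theta$, then $\int_{E\cap\{y<t\}}w\le1$ for all $t$, and so $(\tilde F^c_t)^{1/2}\le (F^c_t)^{1/2}+C$. The Cauchy–Schwarz inequality in $t$ now shows that $\beta_1W$ increases by at most $C\theta^{-3/2}|E|$.

The perimeter decreases by at least $c\int_I(g'-\theta)^2\ge c\max_I(l-g)^2/|I|$, while $|E|\le|I|\max_I(l-g)$. Optimality gives
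$$\max_I(l-g)\le C\theta^{-3/2}|I|^2.\tag{3}$$

If $g'(0+)>0$, take $I=(-\epsilon r,r)$ with a small fixed $\epsilon>0$. Then $\theta\ge c$ and $l(0)\ge cr$, which contradicts (3) as $r\to0$. The left side is treated in the same way, so $g'(0)=0$. Away from $0$, (3) bounds second differences and gives $g''\le C|g'|^{-3/2}$. Thus $|g'|^{5/2}$ is Lipschitz, and $g\in C^{1,2/5}$.

Finally, let $g\ge c|x|^q$ and $I\subset(0,\infty)$. Superadditivity of $\tilde g$ gives $\tilde\tau(\xi)\ge\tilde\tau(x)+c(\xi-x)^q$. By Lemma 9, $w\le C\tilde\tau(x)^{-3(q-1)/(2q)}$, and $F_t^c\le C$ for $0<|t|\le\delta$. Since $3(q-1)/(2q)<1$, the weight $w$ is integrable in $t$. Hence (3) holds without the factor $\theta^{-3/2}$. ∎

In particular, for small $\theta$ the slope of the ceiling is below $\theta$ on an interval of length at least $c\theta^{5/2}$.

We next describe the stress near the crown. Lemmas 2 and 3 do not use optimality. They assume that $g>0$ away from $0$ and that $g\in C^{1,\gamma}$ near $0$ for some $\gamma\in[\frac25,1)$. We work on $|x|\le a$, with $a$ so small that $|g'|\le1$ there.

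For $t>0$ let $\ell=\ell(t)$ be the length of $\{g<t\}$, and let $n=n(t)=t/\ell(t)$. Since $\ell$ is concave, $n$ is nondecreasing, and
$$n\le C\ell^\gamma,\qquad g(x)\ge n|x|\ \text{ if } g(x)\ge t,\qquad \tau(x)\ge n\max(|x|,\ell).\tag{4}$$
Let $b(x)$ be the distance from $x$ to $\{0\}\cup\{\tau\le0\}$. For $t\le0$, convexity gives $b+\tau\le2|x|\tau/g$ wherever $\tau>0$.

On a vertical section of $S_t\cap Q$, consider the resultants $N=\int\sigma_{11}\,dy$ and $M=\int(t-y)\sigma_{11}\,dy$. Equilibrium gives $N'=0$, $M'=-\int\sigma_{12}\,dy$ and $M''=-\tau$. Hence
$$M=m-B,\qquad m\text{ affine},\qquad |B|\le b^2\tau,\qquad|B'|\le b\tau .$$
For $t\le0$, finite energy implies $\int(N^2/\tau+M^2/\tau^3)\,dx<\infty$. Since $\tau\le b$, this forces $N=0$ and $m=0$ on both sides.

We write $A_t=(N,m)$ and $\alpha_t=|A_t|_t$, where
$$|A|_t=|N|+|m(0)|/t+|m'|/n\qquad(t>0).$$
For $t\le0$ we put $\alpha_t=0$ and omit all terms containing $\alpha_t$. By (4), $|m|\le|A|_t\,\tau$. The beam stress frozen at $x$ is
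$$\sigma^x=\Big(\frac{4N\tau-6m}{\tau^2}+\frac{12m-6N\tau}{\tau^3}(t-y)\Big)e_1\otimes e_1,\qquad \tau=\tau(x),\ m=m(x).\tag{5}$$

**Lemma 2.** *For suitable $a,\delta>0$ and $|t|\le\delta$, the field $u_t$ is bounded in $H^1(S_t\setminus Q_{a/2})$. If $|x|\le a$ and $\tau=\tau(x)>0$, then on the cell $\{(\xi,y)\in S_t\cap Q:|\xi-x|\le\tau\}$,*
$$\|\sigma_t-\sigma^x\|_\infty+\tau^\gamma[\sigma_t-\sigma^x]_{C^{0,\gamma}}+\tau|\nabla(\sigma_t-\sigma^x)(x,t)|\le C\varepsilon_t(x),\tag{6}$$
*where*
$$\varepsilon_t(x)=\frac{\alpha_t}\tau\big((|x|+\tau)^\gamma+n\big)+\frac{(b+\tau)^2}\tau .$$
*At $t=0$ this holds for every solution of finite energy. For $t>0$,*
$$\alpha_t\le Cn\Big(1+\int_{-a}^a\frac{x^2}{\tau}\,dx\Big).\tag{7}$$

The proof is given in the Appendix. Let $U(x)=u_t(x,t)$ be the displacement of the top line. Since $U_2''=2\partial_1\mathcal E_{12}-\partial_2\mathcal E_{11}$, estimate (6) gives
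$$YU_1'=\frac{4N\tau-6m}{\tau^2}+r_1,\qquad YU_2''=\frac{12m-6N\tau}{\tau^3}+r_2,\qquad|r_1|+\tau|r_2|\le C\varepsilon_t.\tag{8}$$
For $t>0$, multiply these equations by a constant $N^*$ and an affine function $m^*$, and integrate. With $A^*=(N^*,m^*)$ and
$$\mathcal Q_t(A,A^*)=\int_{-a}^a\frac{NN^*}\tau+\frac{3(2m-N\tau)(2m^*-N^*\tau)}{\tau^3}\,dx,$$
we obtain
$$\mathcal Q_t(A_t,A^*)=Y\big[N^*U_1+m^*U_2'-(m^*)'U_2\big]_{-a}^a-\int_{-a}^a(N^*r_1+m^*r_2)\,dx.\tag{9}$$
Restricting $\mathcal Q_t$ to $\{g<t\}$ gives the first of the following bounds, and (4) gives the second:
$$|A|_t^2\le C_0n\,\mathcal Q_t(A,A),\qquad \varepsilon_t\le C\Big(\frac{\alpha_t}n|x|^{\gamma-1}+\frac{x^2}\tau+1\Big).\tag{10}$$

**Lemma 3.** *Let $g\ge c|x|^q$ with $q<3$. As $t\downarrow0$, $u_t$ converges away from the origin to the unique solution $u_0$ of finite energy on $S_0$. The mismatch*
$$D=\lim_{x\downarrow0}\big(u_0(x,0)-u_0(-x,0)\big)\cdot e_1$$
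*exists, and, uniformly in $A^*$,*
$$\mathcal Q_t(A_t,A^*)=YDN^*+o(1)|A^*|_t.\tag{11}$$
*In particular, $\limsup_{t\downarrow0}\alpha_t/n\le C_0Y|D|$.*

*Proof.* The energies are bounded by Lemma 9. Every weak limit therefore has finite energy and solves the equations on $S_0$ for test functions vanishing near the origin.

The difference $z$ of two such solutions has zero resultants, as shown above. Test its equation with $\zeta z$, where $\zeta(x)$ changes from $0$ to $1$ across one cell on each side of the origin. Rigid motions do no work on the sections. By (K), the energy of $z$ on $\{\zeta=1\}$ is thus bounded by a constant times its energy in the two cells. Moving the cells to the origin gives $z=0$.

Hence $u_t$ converges weakly in $H^1$ away from the origin, and by (E) the traces $U$ converge smoothly away from $x=0$. At $t=0$, (8) gives $|U_1'|\le Cx^2/g\le C|x|^{2-q}$, so $D$ exists.

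By (7), $\alpha_t\le Cn$, so (10) gives an integrable majorant of $\varepsilon_t$. Let $|A^*|_t=1$. Then $m^*$ and $(m^*)'$ tend to zero uniformly, and $|m^*r_2|\le C\varepsilon_t$. Moreover, $r_1$ converges pointwise to $Y\partial_xu_0(x,0)\cdot e_1$. Dominated convergence in (9) gives (11). The last assertion follows from (10). ∎

Let $\Xi_t(x)$ be the tangential stress, which equals $\operatorname{tr}\sigma_t$, at the point $(x,-g(x))$. Let $v_t(x)$ be the vertical displacement there. Both are set to zero if $\tau(x)\le0$. Let $e_F(x)$ be the product of stress and strain at this point for the finished structure under its load. Define
$$\kappa=\frac{g''}{(1+g'^2)^{3/2}},\qquad R(x)=\frac{\beta_3-e_F(x)}{\beta_2}-\frac{\beta_1}{\beta_2}\int\omega(t)\Big(\frac{\Xi_t(x)^2}Y+2v_t(x)\Big)dt.\tag{12}$$
By (6), (8) and (E), $R$ is continuous on $\{0<g<\delta\}$.

**Lemma 4.** *Let the crown be optimal. On each of the two intervals of $\{0<g<\delta\}$, we have $\kappa=R$ almost everywhere on $\operatorname{supp}g''$, and*
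$$\int_{x_1}^{x_2}(R-\kappa)\,dx=0\qquad\text{for }x_1,x_2\in\operatorname{supp}g''.$$
*Consequently $0\le\kappa\le R^+$. If $R>0$ between two points of $\operatorname{supp}g''$ in the same interval, then $\kappa=R$ between them.*

*Proof.* Let $\psi\in C^{1,1}$ have compact support in one of the intervals. Since $g$ is locally $C^{1,1}$ with $g'\ne0$, the change from $g$ to $g+h\psi$ can be realized by a horizontal field $V_h$. Take the difference of the two inverse functions, evaluated at $-y$, times a cutoff in $x$. Then $V_h/h$ converges weakly-$*$ in $W^{1,\infty}$, and its limit equals $-(\psi/g')e_1$ on the ceiling.

These maps preserve heights. By (K), formula (2) applies uniformly in $t$. By (6) and (8), $\nabla u_t$ is bounded up to the tips of the overhangs for $t<0$. We may therefore differentiate under the integral and use the boundary form of (2). The derivative of $J$ is $\beta_2\int(R-\kappa)\psi$.

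Take $\psi''=\phi g''$, where $\phi$ is bounded, has compact support, and satisfies $\int\phi g''=\int x\phi g''=0$. Then $g+h\psi$ is convex for small $|h|$. If $\Pi''=R-\kappa$, optimality gives $\int\Pi\phi g''=0$ for all such $\phi$. After subtracting an affine function, $\Pi$ vanishes on $\operatorname{supp}g''$. This set has no isolated points, so $\Pi'=0$ on it, and $\Pi''=0$ almost everywhere on it. This proves the first two assertions. For the last one, note that $R-\kappa\ge0$ has integral zero. ∎

## 4 The order of an optimal crown

In this section the crown is optimal. We first estimate $R$ scale by scale. For use in Section 5, a lower bound on $g$ is assumed only down to a depth $Z_*\ge0$:
$$t\ge c_0\,\ell(t)^q\quad\text{for }Z_*\le t\le\delta,\qquad\text{where }2<q<3.\tag{H}$$
No constant will depend on $Z_*$. For $Z_*=0$, condition (H) is equivalent to $g\ge c|x|^q$.

Under (H), $|x|^q\le Cg(x)$ wherever $g(x)\ge Z_*$. For $t\ge Z_*$ this gives $|x|^3\le C\tau$ and $\int x^2/\tau\le C$. For $0<t\le Z_*$, (4) gives $n\int_{\{g<Z_*\}}x^2/\tau\le\ell(Z_*)^2\le Cn(Z_*)$. Thus (7) yields
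$$\alpha_t\le K\,n(\max(t,Z_*)),\qquad 0<t\le\delta,\tag{13}$$
with a constant $K$.

Split the stress on the ceiling into its beam part and a remainder:
$$\Xi_t=s_t+d_t,\qquad s_t=\frac{6m-2N\tau}{\tau^2}.$$
Let $Z\in[Z_*,\delta]$ be positive, and put $L=\ell(Z)$. We claim that, with $\varpi(t)=C(\ell^\gamma+n^{1-\gamma}+\ell^3/t)$ and for $g(x)\le Z\le t\le\delta$,
$$\begin{aligned}|s_t(x)|&\le C_0\frac{\alpha_t}t,&|s_t(x)-s_t(0)|&\le C_0\frac{\alpha_t}t\frac L\ell,\\ |d_t(x)|&\le\frac{\varpi(t)}\ell,&|d_t(x)-d_t(0)|&\le\frac{\varpi(t)}\ell\Big(\frac L\ell\Big)^\gamma.\end{aligned}\tag{14}$$
The first line follows from $|m'|\le\alpha_tn$ and $Z/t\le L/\ell$. The bound for $d_t$ follows from (6) and
$$\varepsilon_t(x)\le C\ell^{-1}\big((L+t)^\gamma+n\big)+C(L+t)^2/t .$$
If $t\le L$, this also bounds the difference, because $n\le n^{1-\gamma}(L/\ell)^\gamma$. If $t\ge L$, the Hölder estimate (6) on the cell at $0$, together with $|\sigma^x-\sigma^0|\le C\varepsilon_t(0)|x|/t$, bounds the difference by $C\varepsilon_t(0)(L/t)^\gamma$. Since $\varepsilon_t(0)\le C\ell^{-1}(t^\gamma+n)+t$, this proves (14).

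In the same way, using $b+\tau\le2|x|\tau/g$ when $t\le0$, we get
$$|s_t(x)|\le C_0\alpha_t/Z,\qquad|d_t(x)|\le\varpi(Z)/L\qquad\text{for }g(x)=Z,\ -Z<t\le Z.\tag{15}$$

Choose $K$ in (13) so that also $\varpi\le K$ on $[Z_*,\delta]$. Let $R^Z$ be given by (12) with the integral restricted to $t>Z$. Regarding $Z$ as a function of $L$, put
$$\rho(L)=R^Z(0),\qquad k(L)=Z/L^2,$$
and set $k(L)=0$ for $L>\ell(\delta)$. Thus $k(L)$ measures the curvature at the scale $L$. Finally, let
$$T(L)=\eta\sum_{i\ge0}2^{-\gamma i}k(2^iL)+C_1L^\gamma,\qquad\eta=C_0\frac{\beta_1\,\omega(-\delta)K^2}{\beta_2Y}.\tag{16}$$

**Lemma 5.** *Assume (H). For suitable $C_0$ and $C_1$, the following hold for all positive $L$ with $\ell(Z_*)\le L\le\ell(\delta)/2$.*

*(i) If $g(x)\le Z$, then $|R^Z(x)-\rho(L)|\le T(L)$.*

*(ii) If $g(x)\ge Z_*$ and $L'=\ell(g(x))\in[L/2,L]$, then $R(x)$ and $\rho(L')$ differ from $\rho(L)$ by at most $T(L)$.*

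*(iii) If $g(x)=Z$, then $Zk(L)\le g'(x)^2\le4Z\big(\rho(L)^++T(L)\big)$.*

*(iv) Let $0<\vartheta\le\frac1{10}$, $\eta\le\vartheta/200$ and $T(L)\le\vartheta k(L)/8$. Then, for all $L_i=2^{-i}L\ge\ell(Z_*)$,*
$$T(L_i)\le\vartheta\rho(L_i),\qquad\rho(L_i)\ge(1-\vartheta)^ik(L)/8 .$$

*Proof.* By (E), the term $e_F$ and the heights $t>\delta$ contribute to (12) a function that is bounded in $C^{0,\gamma}$.

*Stress terms.* For $g(x)\le Z$, (14) and a dyadic decomposition in $\ell$ give
$$\int_Z^\delta|\Xi_t(x)^2-\Xi_t(0)^2|\,dt\le C_0K^2\int_Z^\delta\frac{L^\gamma}{\ell^{2+\gamma}}\,dt\le C_0K^2\sum_{i\ge0}2^{-\gamma i}k(2^iL)+CL^\gamma .$$
For $g(x)=Z$, (15) gives $\int_{-Z}^Z\Xi_t(x)^2dt\le C_0K^2k(L)$. By (14), the same bound holds for the integral of $\Xi_t(0)^2$ over the heights $t\ge Z_*$ with $L/2\le\ell(t)\le L$.

*Displacement terms.* By (8), $|U_2''|\le C(\alpha_t+x^2)/\tau^2+C$. We integrate from $a$, and pass from the top line to the ceiling with (6). For $x\ge0$, and symmetrically for $x\le0$, this gives
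$$|v_t(x)|\le C+C\int_x^a(\xi-x)\frac{\alpha_t+\xi^2}{\tau(\xi)^2}\,d\xi.\tag{17}$$

For $t\ge Z$, one integration and (4) give $|U_2'|\le C/t$. Hence $|\nabla u_t|\le C/t$ above $\{g\le Z\}$, by (6) and (E). There we obtain
$$\int_Z^\delta|v_t(x)-v_t(0)|\,dt\le CL\log(\delta/Z)\le CL^\gamma .$$
For $t\ge Z_*$, (17) also gives $|v_t(0)|\le C\int d\xi/\tau\le C(\ell/t)\log(C/\ell)$. By (H), its integral over the heights with $L/2\le\ell(t)\le L$ is at most $CL\log^2(C/L)\le CL^\gamma$.

For the remaining heights, let $0<x<\xi$. Convexity gives $(\xi-x)/(g(\xi)-g(x))\le\xi/g(\xi)$, and therefore
$$\int_{-\min(Z,g(x))}^Z\frac{\xi-x}{(t+g(\xi))^2}\,dt\le\frac{2Z\xi}{g(\xi)(g(\xi)+Z)} .$$
Let $X>0$ satisfy $g(X)=Z$. We have $\xi^2\le Cn(Z)$ for $\xi\le X$, and $\xi(n(Z)+\xi^2)\le Cg(\xi)$ for $\xi\ge X$. Hence (13) and (17) give
$$\int_{-Z}^Z|v_t(x)|\,dt\le CZ+Cn(Z)\int_{\min(x,X)}^X\frac{\xi\,d\xi}{g(\xi)}+CZ\int_{\max(x,X)}^a\frac{d\xi}{g(\xi)}.\tag{18}$$
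In the last term $Z/g(\xi)\le\min(1,L/\xi)$, so that term is at most $CL^\gamma$.

*Conclusion.* These estimates prove (i), and (ii) for $L'=L$. They also bound $|\rho(L')-\rho(L)|$. The rest of (ii) follows by applying them at the scale $L'$. Indeed, $k(2^iL')\le2k(2^iL)$ for all terms in (16) but at most one, and that term is $O(L^\gamma)$.

For (iii), drop the nonnegative term $\Xi_t^2$ for $t<Z$ in (12), and use $\kappa\le R^+$. Since $\int_0^Xg'(x)\int_x^X\xi/g(\xi)\,d\xi\,dx\le L^2$, we obtain from (i) and (18), after enlarging $C_1$,
$$\tfrac14g'(X)^2\le1-(1+g'(X)^2)^{-1/2}=\int_0^X\kappa g'\,dx\le Z\big(\rho(L)^++T(L)\big).$$
Convexity gives $g'(X)\ge Z/L$. The left side is treated in the same way.

For (iv), statement (iii) gives $k(L)\le8\rho(L)$, so $T(L)\le\vartheta\rho(L)$. Suppose that $T(L_i)\le\vartheta\rho(L_i)$. Then $\rho(L_{i+1})\ge(1-\vartheta)\rho(L_i)$ by (ii), and $k(L_{i+1})\le2k(L_i)\le9\rho(L_i)$ by convexity and (iii). Therefore
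$$T(L_{i+1})=2^{-\gamma}T(L_i)+\eta k(L_{i+1})\le\big(2^{-2/5}+\tfrac9{200}\big)\vartheta\rho(L_i)\le\vartheta\rho(L_{i+1}).\qquad∎$$

We now turn to the equation that governs the small scales. Let $G$ be convex on $\mathbb R$ and suppose, for some $q'\in(2,3)$, that
$$c\min(|x|^{3/2},|x|^{q'})\le G(x)\le C\max(|x|^{3/2},|x|^{q'}).\tag{19}$$
Define $\ell$ and $\mathcal Q_t$ with $G$ in place of $g$, integrating over $\mathbb R$. Let $A=(N,m)$ solve $\mathcal Q_t(A,A^*)=N^*$ for all $A^*$, and put
$$s_t^G=\frac{6m-2N\tau}{\tau^2},\qquad I_G(x)=\int_0^\infty\big(s^G_t(x)^2-s^G_t(1)^2\big)\,dt,\quad x\ne0.$$
The integrand is bounded for small $t$ and is $O(\ell^{-3})$ for large $t$, so the integral converges. The limit equation is
$$G''+\Lambda I_G=\text{const}\quad\text{on }\mathbb R\setminus\{0\}.\tag{20}$$
It is invariant under $G\mapsto\mu G(\cdot/r)$ for $\mu>0$ and $r\ne0$. We use the seminorm
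$$[\phi]=\sup_{x,x'\ne0}\frac{|\phi(x)-\phi(x')|}{1+\big|\log|x/x'|\big|}.$$

**Lemma 6.** *(a) For $2\le p<3$, the function $G=|x|^p$ solves (20) if and only if $\Lambda=\Phi(p)$.*

*(b) There is an absolute constant $\Lambda_1>0$ with the following property. Let $0\le\Lambda\le\Lambda_1$, and let $G\in C^1(\mathbb R)$ solve (20) with $G(0)=G'(0)=0$, $G''>0$ away from $0$, and $[\log G'']\le\frac14$. Then $G$ is a multiple of $|x|^p$ with $p=\Phi^{-1}(\Lambda)$.*

*Proof.* (a) Put $r=1/p$ and $J_i=\int_{\mathbb R}\tau^{-i}dx$. Then
$$J_1=\frac{2\pi r}{\sin\pi r}\,t^{r-1},\qquad J_2=\frac{1-r}tJ_1,\qquad J_3=\frac{2-r}{2t}J_2 .$$
By symmetry $m$ is constant in $x$, and the equations for $A$ read $2mJ_3=NJ_2$ and $4NJ_1-6mJ_2=1$. Their solution is
$$N=N_1t^{1-r},\qquad m=\frac{N_1t^{2-r}}{2-r},\qquad N_1=\frac{(2-r)\sin\pi r}{4\pi r(1+r)} .$$
In particular $\partial_tm=N$, and therefore
$$(s_t^G)^2=\frac{4N^2}{\tau^2}-\partial_t\Big(\frac{12m^2}{\tau^3}\Big).$$
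The last term does not contribute to $I_G$, since the difference of the values of $m^2/\tau^3$ at $x$ and at $1$ vanishes both for $t\to0$ and for $t\to\infty$.

The Beta integral and analytic continuation in $e$ give, for $z>0$ and $1<e<2$,
$$\int_0^\infty t^e\big((t+z)^{-2}-(t+1)^{-2}\big)dt=\frac{\pi e}{\sin\pi e}(z^{e-1}-1).$$
For $e=1$ the value is $-\log z$. We apply this with $e=2-2r$ and $z=|x|^p$. If $p=2$, then $I_G=-8N_1^2\log|x|$, so (20) holds exactly for $\Lambda=0$. If $p>2$, then
$$I_G(x)=-\frac{8\pi N_1^2(1-r)}{\sin2\pi r}\big(|x|^{p-2}-1\big),\qquad G''(x)=\frac{1-r}{r^2}|x|^{p-2}.$$
Hence (20) holds exactly for $\Lambda=\sin(2\pi r)/(8\pi r^2N_1^2)=\Phi(p)$.

The derivative of $\log\Phi$ with respect to $r$ is $\frac2{1+r}+\frac2{2-r}-\frac{2\pi}{\sin2\pi r}<0$. So $\Phi$ is increasing in $p$.

(b) Normalize $G''(1)=1$. Put $\phi=\log G''$, $\phi_*=(p-2)\log|x|$ and $d=[\phi-\phi_*]$. For small $\Lambda_1$ we have $[\phi_*]\le\frac14$. For $0\le h\le1$, define $G_h$ by $\log G_h''=(1-h)\phi_*+h\phi$ and $G_h(0)=G_h'(0)=0$. Then
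$$|\partial_hG_h(x)|\le C_0d\,(1+|\log|x||)\,G_h(x).$$

Fix $h$ and $t$, and rescale $x=\ell\xi$ and $\tau=t\hat\tau$, keeping $\ell$ fixed when differentiating in $h$. Then $\hat\tau-1$ lies between absolute multiples of $\min(|\xi|^{7/4},|\xi|^{9/4})$ and $\max(|\xi|^{7/4},|\xi|^{9/4})$. The rescaled form $\mathcal Q_t$ is thus a bounded, uniformly positive definite $3\times3$ matrix. Its $h$-derivative is at most $C_0d(1+|\log t|)$, and the same bound holds for the derivative of the rescaled solution $(\hat N,\hat m)$.

We have $s^{G_h}_t(x)=\ell^{-1}(6\hat m(\xi)-2\hat N\hat\tau)/\hat\tau^2$. For $\frac12\le|x|\le2$ it follows that $|s^{G_h}_t(x)|\le C_0$ when $t\le1$, and that
$$|s^{G_h}_t(x)|\le C_0\ell^{-1},\qquad|s^{G_h}_t(x)-s^{G_h}_t(1)|\le C_0\ell^{-2}\qquad\text{when }t\ge1.$$
The $h$-derivatives obey the same three bounds with the extra factor $d(1+|\log t|)$. Since $\ell\ge t^{4/9}/C_0$ for $t\ge1$, we obtain $|I_{G_1}-I_{G_0}|\le C_0d$ on $\frac12\le|x|\le2$.

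Both $G_0$ and $G_1$ solve (20), so $|\phi-\phi_*|\le C_0\Lambda d$ on this set. Apply this to all rescalings and reflections of $G$. It shows that the values of $\phi-\phi_*$ at $x$ and $x'$ differ by at most $C_0\Lambda d$ whenever $\frac12\le|x/x'|\le2$. Summing over dyadic steps gives $d\le C_0\Lambda d$. Hence $d=0$ if $\Lambda_1$ is small. ∎

**Theorem 7.** *Let the origin be an optimal crown, and put $\Lambda=\beta_1\omega(0)YD^2/\beta_2$ whenever $D$ exists.*

*(a) If the crown has an order $p<3$, then $D$ exists, $p\ge2$, and*
$$4\pi\Big(\frac{p+1}{2p-1}\Big)^2\cot\frac\pi p=\Lambda .$$
*In particular, if $g(x)/x^2$ has a positive limit, then $D=0$.*

*(b) For each $q\in(2,3)$ there is $\Lambda_0(q)>0$, depending only on $q$, with the following property. If $g\ge c|x|^q$ and $\Lambda\le\Lambda_0(q)$, then the crown has the order $p=\Phi^{-1}(\Lambda)\in[2,3)$. In a punctured neighbourhood of $0$, $g$ is of class $C^2$, $\kappa=R>0$, and $g''(x)=|x|^{p-2+o(1)}$. If moreover $D\ne0$, then $g$ is $C^2$ near $0$ with $g''(0)=0$, and $g$ is not $C^3$.*

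*Proof.* In case (a), Potter's bounds [5, Theorem 1.5.6] state that, for each $\epsilon>0$ and small $r$ and $r|x|$, the quotient $g(rx)/g(r)$ lies between constant multiples of the minimum and the maximum of $|x|^{p\pm\epsilon}$. Thus in both cases (H) holds with $Z_*=0$. By Lemma 3, $D$ exists. By Theorem 1, $g\in C^{1,1}$ near $0$. Hence every $\gamma\in[\frac25,1)$ is allowed, and $p\ge2$ in (a). Also $\varpi(t)\to0$ as $t\to0$.

*Step 1: blow-up.* Let $r_i\to0$ and $\mu_i>0$. Suppose that $G_i(x)=g(r_ix)/\mu_i$ converges locally uniformly to $G$, and that the $G_i$ satisfy (19) for $|x|\le r_0/r_i$ with fixed constants and fixed $r_0>0$. We claim that
$$\frac{r_i^2}{\mu_i}\big(R(r_ix)-R(r_i)\big)\to-\Lambda I_G(x)\quad\text{locally uniformly for }x\ne0.\tag{21}$$

Take $\gamma>q'-2$, and take $\delta$ so small that $\ell(\delta)<r_0$. By the proof of Lemma 5,
$$R(r_ix)-R(r_i)=-\frac{\beta_1}{\beta_2Y}\int_{-\delta}^\delta\omega(t)\big(\Xi_t(r_ix)^2-\Xi_t(r_i)^2\big)dt+O(r_i^\gamma).$$
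The error is negligible in (21), since (19) gives $\mu_i\ge cr_i^{q'}$.

Substitute $t=\mu_i\hat t$, $N=(\mu_i/r_i)\hat N$ and $m(r_ix)=(\mu_i^2/r_i)\hat m(x)$. For fixed $\hat t>0$, the rescaled forms $\mathcal Q$ converge by (19). So (11), (14) and (15) give
$$r_i\,\Xi_{\mu_i\hat t}(r_ix)\to YD\,s^G_{\hat t}(x).$$
For $\hat t<0$ the limit is zero. By (14) and (15), the rescaled integrand vanishes for very negative $\hat t$, is bounded for bounded $\hat t$, and is $O(\hat t^{-(2+\gamma)/q'})$ for large $\hat t$. Dominated convergence proves (21).

*Step 2: proof of (a).* Take $\mu_i=g(r_i)$, so that $G=|x|^p$. Since $G$ is strictly convex, any two positive numbers are limits of points of $\operatorname{supp}G_i''$. Apply the integral identity of Lemma 4 between such points, and use $G_i'\to G'$ and (21). It follows first that $r_i^2R(r_i)/\mu_i$ converges, and then that $G''+\Lambda I_G$ equals this limit on $(0,\infty)$. As $G$ is even, it solves (20). Lemma 6(a) gives the assertion.

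*Step 3: proof of (b).* Take $\gamma=(q-1)/2$, and let $\gamma'$ be the midpoint of $q-2$ and $\gamma$. Let $\vartheta\le\frac1{10}$ be a small absolute constant. By Lemma 3, we may decrease $\delta$ so that $K$ can be chosen arbitrarily close to $C_0Y|D|$. Hence we can arrange $\eta\le C_0\Lambda_0$.

Let $L_i=2^{-i}\ell(\delta)$. By (H), $k(L_i)L_i^{-\gamma'}\to\infty$. So there are infinitely many $i$ at which this quantity exceeds all its earlier values. At these indices,
$$T(L_i)\le\Big(\frac{\eta}{1-2^{\gamma'-\gamma}}+o(1)\Big)k(L_i).$$
If $\Lambda_0(q)$ is small, Lemma 5(iv) applies from one of them on. Together with Lemma 5(ii), it gives for all large $i$ that $\rho(L_i)>0$ and
$$\Big|\frac{\rho(L_{i+1})}{\rho(L_i)}-1\Big|\le\vartheta,\qquad\Big|\frac{R(x)}{\rho(L_i)}-1\Big|\le\vartheta\quad\text{if }L_{i+1}\le\ell(g(x))\le L_i.\tag{22}$$
Since $g'(0)=0$ and $g>0$ elsewhere, $\operatorname{supp}g''$ accumulates at $0$ from both sides. Lemma 4 therefore gives $\kappa=R>0$ in a punctured neighbourhood of $0$.

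By (22), the curvatures on the two sides are comparable at equal depth. The identity $1-(1+g'^2)^{-1/2}=\int\kappa\,dg$ shows the same for the slopes, and hence for the distances from $0$. Thus $|x|\le\ell(g(x))\le C_0|x|$. Now (22) gives $[\log g'']\le C_0\vartheta\le\frac14$ on a neighbourhood of $0$.

Given $r_i\to0$, take $\mu_i=r_i^2g''(r_i)$. Then the $G_i$ satisfy (19) with $q'=\frac52$, and a subsequence converges in $C^1_{\rm loc}$ to some $G$. By (21) and $\kappa=R$, we have $G_i''\to1-\Lambda I_G$ locally uniformly away from $0$. If $\Lambda_0\le\Lambda_1$, Lemma 6(b) identifies the limit. Hence $g''(rx)/g''(r)\to|x|^{p-2}$ and $g(rx)/g(r)\to|x|^p$. The remaining assertions follow, since $2<p<3$ when $D\ne0$. ∎

*Remark 1.* In case (b), the ceiling satisfies the unconstrained optimality condition $\kappa=R$ near the crown. So the flattening is not caused by the convexity constraint. The part of the ceiling with slope below $\theta$ has length $\theta^{1/(p-1)+o(1)}$, whereas for a circle this length is proportional to $\theta$.

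## 5 Weak penalization and an example

For small $\beta_1$, the lower bound assumed in Theorem 7(b) can be derived from optimality. The idea is that a crown which is too flat can be raised with a gain.

**Theorem 8.** *Let $S^j$ have an optimal crown at the origin for parameters $\beta_1^j\to0$, with data independent of $j$. Suppose that $g_j\to g_\infty$ uniformly, where $g_\infty(x)\ge cx^2$. Then for all large $j$ we have $g_j\ge c|x|^{5/2}$, the mismatches $D_j$ are bounded, and the conclusions of Theorem 7(b) hold. In particular, the crown of $S^j$ has the order*
$$p_j=\Phi^{-1}(\Lambda_j)=2+\Lambda_j/\pi^2+O(\Lambda_j^2).$$

*Proof.* We omit the index $j$ and use $\gamma=\frac25$ and $q=\frac52$. By Theorem 1 and the uniform convergence, all constants are independent of $j$. We may assume $\ell(\delta)\le1$.

*Step 1: positivity of $R$.* Choose $c_0>0$ so that the function $k$ of $g_\infty$ is at least $2c_0$. Let $L_*\ge0$ be the smallest number with $k(L)\ge c_0L^{1/2}$ on $(L_*,\ell(\delta)]$. Then $L_*\to0$ as $j\to\infty$, and (H) holds with $\ell(Z_*)=L_*$. Moreover $\eta\to0$.

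Fix a small $L_0$ with $C_1L_0^\gamma\le c_0/160$. For large $j$ we have $k\ge c_0$ and $T\le k/80$ on $[L_0/2,L_0]$. Lemma 5(iv) with $\vartheta=\frac1{10}$ gives
$$T(L)\le\rho(L)/10,\qquad\rho(L)\ge cL^{1/6}\qquad\text{for positive }L\in[L_*,L_0].\tag{23}$$
By Lemmas 4 and 5(ii), $R\ge\frac9{10}\rho(\ell(g))>0$ and $R\ge\kappa$ wherever $L_*<\ell(g)\le L_0$.

The function $g_\infty$ is $C^1$ near $0$ and positive elsewhere, so $\operatorname{supp}g_\infty''$ accumulates at $0$ from both sides. On each side choose two of its points, so close to $0$ that $\ell(g)<L_0$ near them for large $j$. Choose compact intervals $I_\pm$ strictly between these points. The points are limits of points of $\operatorname{supp}g_j''$, so Lemma 4 gives $\kappa=R\ge c$ on $I_\pm$ for large $j$.

Fix a smooth $\chi$ with compact support, $0\le\chi\le1$, $\chi(0)=1$ and $\operatorname{supp}\chi'\subset I_-\cup I_+$. Then $g-h\chi$ is convex for small $h>0$. Let $S^h$ be the corresponding structure.

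Suppose now that $L_*>0$ along a subsequence, and write $L=L_*$ and $Z=Z_*$. Then $k(L)=c_0L^{1/2}$.

*Step 2: the effect of closing the hole.* We show that
$$F^c_{-Z}(S)\le C,\qquad F^c_{-Z}(S)\le F^c_Z(S)+CZ/L.\tag{24}$$
On $\{g>Z\}$, conditions (H) and (4) give
$$\int\frac{x^2}g\,dx\le C,\qquad\frac{|x|}g\le\frac LZ,\qquad\frac{x^2}g\le\frac C{\max(|x|,L)}.$$
At the height $t=-Z$, (6) and (8) give $|\sigma_t|+|U_1'|\le Cx^2/g$ and $|U_2''|\le Cx^2/g^2$. This proves the first bound in (24). It also gives $|U_1|\le C$, $|U_2'|\le C/Z$, $|U_2|\le CL/Z$ and
$$\int\Big(\big(|U_1'|+Z|U_2''|\big)^2+|U_2|\Big)\,dx\le C/L.\tag{25}$$
Extend $U$ across the interval $\{g<Z\}$, which has length $L$, by linear interpolation of $U_1$ and cubic Hermite interpolation of $U_2$. Then (25) remains true, because $L^3\le CZ$.

Extend $u_{-Z}$ to $S\cap Q\cap\{-Z<y<-Z+2Z\chi(x)\}$ by
$$\big(U_1(x)-(y+Z)U_2'(x),\ U_2(x)\big).$$
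The only nonzero strain component of this field is $U_1'-(y+Z)U_2''$. By (25), the extension changes the integral in (1) by at most $CZ/L$.

By (A2), the enlarged domain is mapped onto $S_Z$ by a map that is $O(Z)$-close to the identity in $W^{1,\infty}$ and equals the identity in a fixed neighbourhood of the crown. Outside this neighbourhood the extended field is bounded in $H^1$. Transporting it therefore changes the integral by $O(Z)$. This proves (24).

*Step 3: raising the crown.* For $|t|<Z$, map $S_t$ onto $S^h_{t+h}$ as follows. Move the ceiling by $h\chi e_2$, raise the top line by $h$, and slide along $\partial S$ near the points in (A2). The map can be chosen as a translation in a fixed neighbourhood of the crown, and $O(h)$-close to the identity in $W^{1,\infty}$. Outside this neighbourhood, $u_t$ is bounded in $H^1$ by Lemma 2. Thus (2) gives
$$F^c_{t+h}(S^h)\le F^c_t(S)+Ch+Ch^2\big(1+F^c_t(S)\big).$$

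Split the integral $W(S^h)$ at the heights $\pm Z+h$. The weight $\omega$ is nonincreasing, and $F_t^c(S^h)$ is continuous in $(t,h)$ near $(\pm Z,0)$. Therefore
$$\begin{aligned}W(S^h)-W(S)\le{}&\int_{|t|>Z}\omega(t)\big(F^c_t(S^h)-F^c_t(S)\big)dt\\&+h\big(\omega(-Z)F^c_{-Z}(S)-\omega(Z)F^c_Z(S)+CZ\big)+o(h).\end{aligned}$$
By (24), the last bracket is at most $CZ/L$.

The integral can be differentiated with (V). For $t>Z$ use a vertical field vanishing for $y\ge Z/2$. For $t<-Z$ the values of $\chi$ near $0$ play no role, and the horizontal fields of Lemma 4 apply. Let $\tilde R$ be given by (12) without the heights $|t|<Z$. Optimality yields
$$\int\chi(\tilde R-\kappa)\,dx\le CZ/L.\tag{26}$$

On $\{g<Z\}$ we have $\chi=1$ and $\tilde R=R^Z\ge\frac9{10}\rho(L)$. Lemma 5(iii) gives $\int_{\{g<Z\}}\kappa\le C(Z\rho(L))^{1/2}$. On the rest of the support of $\chi$ we have $R\ge\kappa$, and hence $\tilde R-\kappa\ge-C\int_{-Z}^Z|v_t|\,dt$. By (18) and (H),
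$$\int_{\{g>Z\}}\int_{-Z}^Z|v_t|\,dt\,dx\le CZ+CZ\int_{\{g>Z\}}\frac{|\xi|}{g(\xi)}\,d\xi\le CZ/L .$$
Dividing (26) by $L$, we obtain $\rho(L)\le C(k(L)\rho(L))^{1/2}+Ck(L)$. Hence
$$\rho(L)\le Ck(L)=Cc_0L^{1/2}.$$
Since $L\to0$, this contradicts (23).

*Step 4: conclusion.* Thus $L_*=0$ for large $j$, which is the asserted lower bound. At $t=0$, (8) gives $|U_1'|\le C|x|^{-1/2}$. So the $D_j$ are bounded and $\Lambda_j\to0$. Theorem 7(b) applies, and $\Phi'(2)=\pi^2$ gives the expansion. ∎

We finish with a problem for which all assumptions, including $D\ne0$, can be verified. Let $\mathcal A$ be the set of concave functions $\varphi$ on $[-1,1]$ with $\varphi(\pm1)=0$ and $|\varphi'|\le\frac12$. For $H\ge2$, consider the arches
$$S(\varphi)=\big((-2,2)\times(0,H+1)\big)\setminus\{|x|\le1,\ y\le H+\varphi(x)\},$$
built on the plate $y=0$. Take $F=0$, $\beta_3=\beta_2/4$, and $\omega(t)=1$ or $\omega(t)=1/t$. For $\beta_1=0$, the functional is strictly convex in $\varphi$, and its minimizer $\varphi_\infty$ is the circular arc of radius $4$.

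**Corollary 1.** *Fix $H$ sufficiently large. For every $\beta_1>0$, $J$ has a minimizer in $\mathcal A$. There is $c_H>0$ such that, as $\beta_1\downarrow0$, the crown of every minimizer has an order*
$$p=2+(c_H+o(1))\beta_1 .$$
*In particular, for small $\beta_1>0$ the optimal ceiling has zero curvature at its crown and is not of class $C^3$.*

*Proof.* We have $W(S(\varphi_\infty))<\infty$. This follows from Lemma 9 near the crown, from the Korn inequality on thin rectangles in [6, Appendix], whose constant is independent of the thickness, near the plate, and from (K) at the other heights. The class $\mathcal A$ is compact under uniform convergence, and $J$ is lower semicontinuous by (1) and Fatou's lemma. So minimizers exist.

Comparison with $\varphi_\infty$ shows that $W$ stays bounded and that the minimizers converge uniformly to $\varphi_\infty$ as $\beta_1\to0$. Their crowns are optimal and have uniform data, so Theorem 8 applies.

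The displacements at the closing height converge, by the energy bound of Lemma 9 and the uniqueness in Lemma 3. With the uniform bound $|U_1'|\le C|x|^{-1/2}$, this shows that the mismatches converge to the mismatch $D_\infty$ of the circular arch. It remains to prove $D_\infty\ne0$.

At the closing height, the right half of the circular arch consists of the pier $(1,2)\times(0,H)$ and a head $E$ whose shape does not depend on $H$. Since the head overhangs to the left, $\mathcal M=\int_E(\frac32-x)>0$.

Let $u^s$ be the displacement of the isolated pier under its own weight. It is symmetric about $x=\frac32$. Its stress differs from $(y-H)e_2\otimes e_2$ by a field with zero resultants, whose energy decays exponentially away from the plate [16]. So the energy of $u^s$ in the top unit square of the pier is $O(1)$ as $H\to\infty$.

Let $u^b$ be the polynomial displacement with stress $(12\mathcal M(x-\frac32)-|E|)\,e_2\otimes e_2$, normalized to have zero value and rotation at $(\frac32,0)$. This stress balances the weight of $E$, and $u^b_1=-6\mathcal My^2/Y+O(1)$.

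Cut off $u^b$ near the plate and extend $u^s+u^b$ to $E$. This gives a clamped field $v$. We also construct a stress $\sigma^*$ in equilibrium with gravity. Extend the stress of $u^s$ by zero. In the top square together with $E$, replace the stress of $u^b$ by a fixed field that carries the weight of $E$ and matches the traction at $y=H-1$. Such a field of finite energy exists by Lemma 9.

By construction $\|\sigma^*-\mathcal C^c\mathcal E(v)\|_{L^2}=O(1)$. The true displacement $u$ therefore satisfies $\|\mathcal E(u-v)\|_{L^2}=O(1)$. Applying (K) along a chain of unit squares gives $u-v=O(H^{3/2})$ in $H^1$ of the top square.

On this square, $u^s$ has zero mean horizontal displacement and zero mean rotation, and $u^b$ has rotation $O(H)$. The energy of $u$ in the square and in $E$ is $O(1)$. By Step 1 of the proof of Lemma 2, which uses only the energy near the crown, the horizontal displacement of the tip differs by $O(1)$ from that of the mean rigid motion of the square. By symmetry,
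$$D_\infty=-12\mathcal MH^2/Y+O(H^{3/2}),$$
which is nonzero for large $H$. ∎

## 6 Appendix

**Lemma 9 (Pointwise Korn estimate).** *Let $S$ have a crown, or arise from such a structure by one of the replacements in the proof of Theorem 1. Let $|t|\le\delta$ be such that $S_t$ is Lipschitz. Let $|x|\le a_0/2$ with $\tau(x)>0$, and let $\tau$ be nondecreasing on $(x,a_0)$. Then, on the section at $x$,*
$$|u_t|\le C\big(1+(F^c_t)^{1/2}\big)w(x),\qquad w(x)^2=1+\int_x^{a_0}\Big(\frac{(\xi-x)^2}{\tau(\xi)^3}+\frac1{\tau(\xi)}\Big)d\xi .$$
*The mirrored statement holds as well. For almost every $t>\delta$, the estimate holds with $w=1$ on $S\cap Q_{a_0/2}\cap\{y\le0\}$. If $g\ge c|x|^q$ with $q<3$, then $F^c_t\le C$ for $0<|t|\le\delta$.*

*Proof.* Put $x_0=x$ and $x_{i+1}=x_i+c\tau_i$, where $\tau_i=\tau(x_i)$ and $c$ is small. The cells $\{|\xi-x_i|<c\tau_i\}$ of $S_t\cap Q$ are uniformly Lipschitz after scaling, and they have bounded overlap. We stop at the first cell outside $Q_{a_0/2}$, where $\|u_t\|_{H^1}\le C(F^c_t)^{1/2}$.

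Let $\mathcal R_i$ be the best rigid approximation of $u_t$ on the $i$-th cell. Let $e_i$ be the $L^2$ norm of the strain on the cells $i$ and $i+1$. By (K), on the section at $x$,
$$|\mathcal R_{i+1}-\mathcal R_i|\le Ce_i\big(1+(x_i-x)/\tau_i\big).$$
By (E), $|u_t-\mathcal R_0|\le C(e_0+\tau_0^2)$ there. Summation and the Cauchy–Schwarz inequality give the estimate. For $t>\delta$ the thickness is bounded below, and (K) and (E) apply directly.

If $g\ge c|x|^q$, then $\tau(\xi)\ge\tau(x)+c(\xi-x)^q$ for $0\le x\le\xi$. Hence $w\le C\tau^{-3(q-1)/(2q)}$ and $\tau w\le C$. It follows that $F^c_t=\int f\cdot u_t\le C(1+(F_t^c)^{1/2})$. ∎

*Proof of Lemma 2.* Put $\Theta=1+\|\mathcal E(u_t)\|_{L^2(S_t\setminus Q_{a/2})}$ and $\hat\varepsilon=\varepsilon_t+\Theta\tau$.

*Step 1: estimate (6) holds with $\hat\varepsilon$ in place of $\varepsilon_t$.* Let $P$ be a large integer. Choose $a$, and then $\delta$, so small that $P|g'|\le\frac12$ and $P\tau\le a/2$ on $[-2a,2a]$, and $2\delta<g(\pm a/4)$.

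Fix $x$ and write $\tau=\tau(x)$. For $j\le P$ let $\Omega_j=S_t\cap Q\cap\{|\xi-x|<j\tau\}$ and $E_j=\int_{\Omega_j}|\sigma_t-\sigma^x|^2$. On $\Omega_P$ the thickness lies between $\tau/2$ and $2\tau$.

The field $\sigma^x$ is affine and divergence free, so it is the stress of a polynomial displacement. Thus $\hat\sigma=\sigma_t-\sigma^x$ is the stress of a displacement $\hat u$ with the following loads.

- The body force is $f$, and $\tau|f|\le\varepsilon_t(x)$.
- The top is traction free.
- On the ceiling, the traction has scaled $C^{0,\gamma}$ norm at most $C_P(\alpha_t/\tau)(|x|+\tau)^\gamma\le C_P\varepsilon_t(x)$.
- On each section, the resultant force is at most $C_P\tau\varepsilon_t(x)$ and the moment is at most $C_P\tau^2\varepsilon_t(x)$. Indeed, $\sigma^x$ has the resultants $N$ and $m(x)$, while $|m'|\le\alpha_tn$, $|B'|\le b\tau$ and $|B|\le b^2\tau$.

Normalize $\hat u$ to be orthogonal to the rigid motions on $\Omega_{j+1}$. Test its equation with $\zeta(\xi)\hat u$, where $\zeta=1$ on $\Omega_j$ and $\zeta=0$ outside $\Omega_{j+1}$. In each of the two end cells, split $\hat u$ into a rigid motion and a remainder controlled by (K). The rigid motions work only against the resultants. We obtain
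$$E_j\le C(E_{j+1}-E_j)+C_P\,\tau\varepsilon_t(x)E_{j+1}^{1/2},$$
with $C$ independent of $P$. Hence $E_j\le\lambda E_{j+1}+C_P\tau^2\varepsilon_t(x)^2$, with $\lambda<1$ independent of $P$.

Put $\mathcal X(x)=E_1^{1/2}/\tau$. For $|\xi-x|\le P\tau$ we have $|\sigma^\xi-\sigma^x|\le C_P\varepsilon_t(x)$. Iteration therefore gives
$$\mathcal X(x)\le C(P\lambda^P)^{1/2}\sup_{|\xi-x|\le P\tau}\mathcal X(\xi)+C_P\varepsilon_t(x).$$
In the same range, $\hat\varepsilon(\xi)\le C_0P^2\hat\varepsilon(x)$. For $a\le|\xi|\le\frac32a$ the thickness is bounded below, so $\mathcal X(\xi)\le C\hat\varepsilon(\xi)$ by the definition of $\Theta$. This is the only use of $\Theta$ in this step.

For $\epsilon>0$, the supremum of $\mathcal X/(\hat\varepsilon+\epsilon/\tau)$ over $|x|\le a$ is finite, because the energy is finite. Choose $P$ so large that $CC_0P^2(P\lambda^P)^{1/2}\le\frac12$. Then this supremum is bounded independently of $\epsilon$. Letting $\epsilon\to0$ gives $\mathcal X\le C\hat\varepsilon$. Applying (E) to $\hat u$ on $\Omega_2$ completes the step.

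*Step 2: bounds for $\Theta$ and $\alpha_t$.* Let $a'<a/4$, and decrease $\delta$ so that $2\delta<g(\pm a')$. Constants $C'$ may depend on $a'$, while constants $C$ do not. Let $\Theta'=1+\|\mathcal E(u_t)\|_{L^2(S_t\setminus Q_{a'})}$, so that $\Theta\le\Theta'$.

Multiply the equation by $u_t$ and integrate over $S_t\setminus Q_{a'}$. On each section $x=\pm a'$, the resultants are at most $C(1+\alpha_t)$. By Step 1, $\tau|\sigma_t|\le C(1+\alpha_t+\Theta\tau^2)$ there, and $u_t$ differs by at most the same amount from a rigid motion of size $C'\Theta'$. Hence
$$\Theta'^2\le C'(1+\alpha_t)\Theta'+C(1+\alpha_t)^2+C\max_\pm\tau(\pm a')^4\,\Theta'^2 .$$
For small $a'$ this gives $\Theta'\le C'(1+\alpha_t)$.

For $t>0$, formulas (8) and (9) hold with $\hat\varepsilon$. Use (9) on $(-2a',2a')$ with $A^*=A_t$. By (E), the boundary terms are at most $C'\alpha_t\Theta'$. With (10) we obtain
$$\frac{\alpha_t^2}n\le C'\alpha_t(1+\alpha_t)+C(a')^\gamma\frac{\alpha_t^2}n+C\alpha_t\int_{-a}^a\frac{x^2}\tau\,dx .$$
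Choose $a'$ with $C(a')^\gamma\le\frac14$, and then $\delta$ with $C'n(\delta)\le\frac14$. This proves (7).

By (4), $n\int x^2/\tau\le C$. Hence $\alpha_t\le C$ and $\Theta\le C$ for all $|t|\le\delta$. Since $\tau\le\varepsilon_t$, we conclude that $\hat\varepsilon\le C\varepsilon_t$. ∎
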